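\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts, amssymb, amsmath}
\usepackage[a4paper, margin=2cm]{geometry}

\begin{document}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\sf E}}
\renewcommand{\P}{{\sf P}}
\newcommand{\Fb}{\overline F}
\newcommand{\Hb}{\overline H}
\newcommand{\eop}{\hfill$\square$}

\title{Inverse transfer theorems for max-compound Cox processes: how ideal is the Poisson sample size?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small

{\bf Abstract:} We study the maximum of $N(t)$ i.i.d. observations, where $N(t)$ is independent of the observations, has mean $t$ and is of exact order $t$ in probability. Cox processes are the main example. If $N(t)/t$ is uniformly integrable, then convergence of the normalized maximum to a nondegenerate law by itself forces the parent distribution into a domain of max-attraction and forces $N(t)/t$ to converge in law. An analogous theorem holds for uncentered random sums. We then invert the rate of convergence. If the moments of order $m>1$ of $N(t)/t$ are bounded, a uniform rate $t^{-s}$ implies the rate $t^{-r}$, $r=s(m-1)/(m+s)$, for Poisson and non-random samples from the same distribution, provided that $r<1$. If an exponential moment is bounded and $0<s<1$, at most a factor $(\log t)^{2+2s}$ is lost. Both losses are attained by max-compound Cox processes.

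}

\section{Introduction}

The asymptotic theory of maxima in samples of random size rests on transfer theorems \cite{Berman, BN, Galambos}, the counterparts of the Gnedenko--Fahim theorem for random sums \cite{GF}. A transfer theorem has two hypotheses: the distribution function (d.f.) $F$ of the observations lies in a domain of max-attraction, and the normalized sample size has a limit law. Its conclusion is that the normalized maximum converges to a power mixture of extreme value laws. Korolev, Sokolov and Gorshenin \cite{KSG12, KSG3} developed this theory for sample sizes generated by Cox processes. In \cite[Theorem 8]{KSG3} they bounded the error of the approximation by a contribution from the tail of $F$ plus a contribution from the random intensity. A comparison of their bounds led them to suggest that the Poisson sample size is an ideal one as regards the speed of convergence \cite[Remark 1]{KSG3}.

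These results leave open whether the two contributions can cancel. If they can, a random maximum may converge although neither hypothesis holds, or it may converge faster than the maximum of a Poisson sample. The latter possibility is the real test of the Poisson size. The d.f.'s of the maxima in a sample of size $n$ and in a Poisson sample of mean size $n$ differ by at most $1/n$, whereas the law of a general random size can be tuned to $F$.

The inversion of transfer theorems has been studied since the work of Sz\'asz and Freyer \cite{SF, Szasz}. The inverse theorems known to us either take one of the two hypotheses for granted or give conclusions along subsequences. Convergence for non-random indices is assumed in \cite{KZ}, and the limit law of the index is prescribed in \cite{SS, Sarantsev}. The inverse theorem of \cite{KSG12}, in the form in which it is used in \cite{KSG3}, presupposes convergence of the normalized intensity. The estimates in \cite{KSG3} and the recent second-order results for mixed Poisson maxima in \cite{Buhai} go in the direct direction.

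Here neither hypothesis is assumed, and nothing is required of $F$. We consider sample sizes $N(t)$ which are independent of the observations, have mean $t$ and are of exact order $t$ in probability. The results are as follows.

\begin{itemize}
\item If $N(t)/t$ is uniformly integrable, the existence of a nondegenerate limit law for the maximum implies {\it both} hypotheses of the transfer theorem (Theorem 1). The analogous statement for uncentered sums is Theorem 2. Without uniform integrability Theorem 1 is false (Example 2).

\item If $N(t)/t$ has bounded moments of order $m>1$ and the maximum converges uniformly at the rate $t^{-s}$, then Poisson maxima converge at the rate $t^{-r}$, where
$$
\frac{r}{1+r}=\Big(1-\frac1m\Big)\frac{s}{1+s},
$$
as long as $r<1$. Under an exponential moment condition and for $0<s<1$, the loss is at most $(\log t)^{2+2s}$. Theorem 3 covers general regularly varying rates, including logarithmic ones.

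\item For every $r\in(0,1)$ both losses are attained by Cox processes (Theorem 4).
\end{itemize}

So, down to the level $1/t$, the Poisson size has the best exponent of convergence among all such sizes whose normalized moments are bounded, whatever $F$ is. No finite number of moments suffices for this conclusion. Even under an exponential moment condition the Poisson size can be beaten, by an exactly determined power of the logarithm.

Some of the ideas have precedents. That a finite mean identifies a mixture through the behavior of a Laplace transform at the origin is known from the theory of mixed proportional hazards \cite{ER}, and higher moments govern rates of estimation in related models \cite{Ishwaran}. The normalizing constants are eliminated by means of the quantile ratio of Pickands \cite{Pickands}. Lemma 3 is of a type familiar from the classical theory of rates \cite{Smith, dHR}.

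Section 2 contains the qualitative theorems and Section 3 the inverse theorem for rates. The Cox processes which show that these results are sharp are constructed in Section 4.

We now fix the notation. Let $X_1,X_2,\ldots$ be i.i.d. random variables with the d.f. $F(x)=\P(X_1\le x)$, and let $\Fb=1-F$. The symbol $\Longrightarrow$ stands for weak convergence. The nonnegative integer-valued variables $N(t)$ are independent of the $X_k$, and
$$
M(t)=\max_{1\le k\le N(t)}X_k,\qquad S(t)=\sum_{k=1}^{N(t)}X_k,
$$
with $M(t)=-\infty$ and $S(t)=0$ if $N(t)=0$. A Cox process has the form $N(t)=N_1(\Lambda(t))$, where $N_1$ is a standard Poisson process and the leading process $\Lambda(t)$ is independent of $N_1$, finite, nondecreasing and right-continuous, with $\Lambda(0)=0$. In that case $M(t)$ is a max-compound Cox process.

{\it Throughout, the sample sizes are indexed by their means:}
$$
\E N(t)=t,\qquad t\in\mathcal T.
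$$
Here $\mathcal T$ is either $[1,\infty)$ or an unbounded increasing sequence in $[1,\infty)$ whose consecutive ratios tend to one. For a Cox process with a finite, continuous and unbounded mean this is only a non-random change of time. We use two conditions:
$$
\text{the family $\{N(t)/t\}$ is uniformly integrable;}\eqno({\rm U})
$$
$$
\lim_{y\downarrow0}\ \limsup_{t\to\infty}\P\big(N(t)\le yt\big)=0.\eqno({\rm L})
$$
Finally, $H_\tau(x)=\exp\{-(1+\tau x)^{-1/\tau}\}$, $1+\tau x>0$, is the extreme value d.f., with $H_0(x)=\exp\{-e^{-x}\}$, and $DA(H_\tau)$ is its domain of max-attraction.

\section{Inverse transfer theorems for maxima and sums}

For complex $z$ in the disc $D_t=\{|1-z/t|\le1\}$ and for $y\ge0$ put
$$
G_t(z)=1-\E\Big(1-\frac zt\Big)^{N(t)},\qquad
\omega(y)=\sup_t\E\,\frac{N(t)}t\min\Big\{2,\frac{yN(t)}t\Big\}.
$$
Thus $\P(M(t)>x)=G_t(t\Fb(x))$. The function $\omega$ does not decrease and $\omega(y)/y$ does not increase. Under (U) we have $\omega(0+)=0$, so $\omega$ is continuous.

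\smallskip

{\sc Lemma 1.} {\it Assume {\rm(U)}. Then
$$
|G_t(z)-z|\le|z|\,\omega(|z|),\qquad z\in D_t.\eqno(1)
$$
Let $t_j\to\infty$ and $N(t_j)/t_j\Longrightarrow\Lambda$, and put $G(z)=1-\E e^{-z\Lambda}$. Then $\E\Lambda=1$, and $G_{t_j}(z_j)\to G(z)$ whenever $z_j\in D_{t_j}$ and $z_j\to z$. In particular, $G$ satisfies $(1)$ for ${\rm Re}\,z\ge0$. If {\rm(L)} holds too, then $G$ is an increasing homeomorphism of $[0,\infty]$ onto $[0,1]$, and for $z_j\in[0,t_j]$ the relation $G_{t_j}(z_j)\to v$ implies $z_j\to G^{-1}(v)$.}

\smallskip

{\sc Proof.} For $|w|\le1$,
$$
|1-w^n-n(1-w)|=|1-w|\,\Big|\sum_{i<n}(w^i-1)\Big|\le n|1-w|\min\{2,n|1-w|\},
$$
which gives (1). The equality $\E\Lambda=1$ follows from (U). The powers $(1-z_j/t_j)^n$ are bounded by one and differ from $e^{-zn/t_j}$ by $o(1)$ uniformly for bounded $n/t_j$. This gives the convergence. Under (L) we have $\Lambda>0$ a.s., and the last assertion follows from the monotonicity of $G_t$ on $[0,t]$. \eop

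\smallskip

{\sc Theorem 1.} {\it Assume {\rm(U)} and {\rm(L)}, and let $F$ be arbitrary. Functions $a(t)$, $b(t)>0$ and a nondegenerate d.f. $H$ such that
$$
\P\big(M(t)\le a(t)+b(t)x\big)\Longrightarrow H(x)\qquad(t\to\infty)\eqno(2)
$$
exist if and only if $F\in DA(H_\tau)$ for some $\tau$ and $N(t)/t\Longrightarrow\Lambda$ for some $\Lambda$. In that case there are $\alpha>0$ and $\beta$ such that}
$$
F^t\big(a(t)+b(t)x\big)\to H_\tau(\alpha x+\beta),\qquad H(x)=\E H_\tau^{\Lambda}(\alpha x+\beta).
$$

{\sc Proof.} Sufficiency is the classical transfer theorem. Assume (2) and put
$$
u_t(x)=t\Fb\big(a(t)+b(t)x\big),\qquad \Hb=1-H.
$$
Every sequence $t_j\to\infty$ has a subsequence along which $N(t)/t$ converges in law. By Lemma 1, along this subsequence $u_t\to u=G^{-1}(\Hb)$ at the continuity points of $H$. Let $\mathcal U$ be the set of all the limits $u$ so obtained. Each $e^{-u}$ is a nondegenerate d.f. with the same endpoints $x_*<x^*$ as $H$, and $0<u<\infty$ on $I=(x_*,x^*)$. We shall show that $\mathcal U$ has only one element.

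{\it Step 1: comparison of two times.} Let $u\in\mathcal U$ be the limit along $t_j$, and let $c>1$. Choose $t_j'\in\mathcal T$ with $t_j/t_j'\to c$. After passing to a subsequence, $t'_j$ yields a limit $\tilde u\in\mathcal U$. The d.f.'s $F^{t_j'}$ converge to $e^{-u/c}$ under the normalization $a(t_j),b(t_j)$, and to $e^{-\tilde u}$ under the normalization $a(t_j'),b(t_j')$. By the convergence of types theorem there is an increasing affine map $g_{u,c}$ with
$$
u(x)=c\,\tilde u(g_{u,c}x),\qquad x\in\R.
$$
It maps $I$ onto itself. Let $g_{u,1}$ be the identity. Inequality (1) for the function $G$ associated with $\tilde u$ gives
$$
\big|c\Hb(g_{u,c}x)-u(x)\big|\le u(x)\,\omega\big(u(x)/c\big),\qquad x\in I,\ c\ge1.\eqno(3)
$$
Letting $c\to\infty$, we obtain
$$
u(x)=\lim_{c\to\infty}c\Hb(g_{u,c}x),\qquad x\in I.\eqno(4)
$$
In particular $\Hb(g_{u,c}x)\to0$ while $g_{u,c}x\in I$. Hence $g_{u,c}x\to x^*$ and $\Hb(x^*-)=0$. It follows that $u(x)\to0$ as $x\uparrow x^*$. So, for fixed $u$ and $c$, inequality (3) and its case $c=1$ give
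$$
\lim_{x\uparrow x^*}\frac{\Hb(g_{u,c}x)}{\Hb(x)}=\frac1c.\eqno(5)
$$

{\it Step 2: all the maps $g_{u,c}$ commute.} If $I$ has a finite endpoint, they all fix it and therefore commute. Let $I=\R$. We claim that they are translations. Otherwise one of them, or its inverse, is a map $h$ with slope $\sigma>1$ and a fixed point $x_0$. By (5), $\Hb(hx)/\Hb(x)\to\kappa\in(0,\infty)$ as $x\to\infty$. Fix $u\in\mathcal U$ and write $g_c=g_{u,c}$. Since $g_cx\to\infty$ for every $x$, we have $g_c^{-1}x_0\to-\infty$ as $c\to\infty$. Hence
$$
g_c^{-1}hg_c0=(1-\sigma)g_c^{-1}x_0\to+\infty .
$$
Therefore, for every $y$,
$$
\kappa u(0)=\lim_{c\to\infty}c\Hb(hg_c0)\le\lim_{c\to\infty}c\Hb(g_cy)=u(y).
$$
As $y\to\infty$ this gives $u(0)=0$, a contradiction.

{\it Step 3: uniqueness.} Fix one $u_0\in\mathcal U$ and put $g=g_{u_0,2}$. For {\it every} $u\in\mathcal U$ and $x\in I$, relations (4), (5) and Step 2 give
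$$
u(gx)=\lim_{c\to\infty}c\Hb(g_{u,c}\,gx)=\lim_{c\to\infty}c\Hb(g\,g_{u,c}x)=\tfrac12u(x).
$$
Thus $u(g^kx)=2^{-k}u(x)$, and (3) with $c=1$ yields
$$
u(x)=\lim_{k\to\infty}2^k\,\Hb(g^kx).
$$
The right-hand side does not depend on $u$. So $\mathcal U=\{u\}$, and $F^t(a(t)+b(t)x)\Longrightarrow e^{-u(x)}$ as $t\to\infty$ in $\mathcal T$. Since there are $t_n\in\mathcal T$ with $t_n/n\to1$, the normalized powers $F^n$ converge to the same limit. By the Fisher--Tippett--Gnedenko theorem, $e^{-u(x)}=H_\tau(\alpha x+\beta)$ and $F\in DA(H_\tau)$. Now $u$ takes all positive values, so the equation $G(u)=\Hb$ determines $G$. All subsequential limit laws of $N(t)/t$ therefore coincide. \eop

\smallskip

The argument also applies when the compounding operation is summation. Nonzero constants are counted as strictly stable with index one.

\smallskip

{\sc Theorem 2.} {\it Assume {\rm(U)}, and let $F$ be arbitrary. Suppose that $S(t)/b(t)\Longrightarrow Z$ for some $b(t)>0$, where $\P(Z\ne0)>0$. Then
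$$
\frac{N(t)}t\Longrightarrow\Lambda,\qquad\frac{X_1+\cdots+X_{\lfloor t\rfloor}}{b(t)}\Longrightarrow Y,
$$
where $Y$ is strictly stable with some index $\alpha\in(0,2]$. The variable $Z$ is distributed as $\Lambda^{1/\alpha}Y$ with independent factors.}

\smallskip

{\sc Proof.} Put $u_t(\xi)=t(1-\E e^{i\xi X_1/b(t)})\in D_t$ and $w(\xi)=1-\E e^{i\xi Z}$. Then $G_t(u_t)\to w$ locally uniformly, and $w\not\equiv0$. Choose $y_0>0$ with $\omega(y_0)\le\frac12$, and $\xi_0>0$ with $|w|<y_0/4$ on $[-\xi_0,\xi_0]$. For large $t$ the continuous function $|u_t|$, which vanishes at zero, cannot reach $y_0$ on this interval, by (1). Hence $|u_t|\le2|G_t(u_t)|$ there. So the compound Poisson laws with the characteristic functions $e^{-u_t}$ are tight as $t\to\infty$.

Consequently, every sequence $t_j\to\infty$ has a subsequence along which these laws converge to an infinitely divisible law and $N(t)/t$ converges in law. Along it $u_t\to u$ locally uniformly and $G(u)=w$. In particular $u\not\equiv0$. Let $\mathcal U$ be the set of these limits.

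For $u\in\mathcal U$ and $c>1$ take $t_j$, $t_j'$ and $\tilde u$ as in Step 1 above. We have
$$
u_{t_j}(\xi)=\frac{t_j}{t_j'}\,u_{t_j'}(\beta_j\xi),\qquad\beta_j=\frac{b(t_j')}{b(t_j)}.
$$
A limit point $0$ of $\beta_j$ would force $u\equiv0$, and a limit point $\infty$ would force $\tilde u\equiv0$. So $u(\xi)=c\,\tilde u(\beta_{u,c}\xi)$ for some $\beta_{u,c}\in(0,\infty)$. With $\beta_{u,1}=1$, inequality (1) gives
$$
|c\,w(\beta_{u,c}\xi)-u(\xi)|\le|u(\xi)|\,\omega\big(|u(\xi)|/c\big),\qquad c\ge1.\eqno(6)
$$
Thus $c\,w(\beta_{u,c}\xi)\to u(\xi)$ locally uniformly as $c\to\infty$. Since $w\not\equiv0$, this implies $\beta_{u,c}\to0$.

Fix $u_0\in\mathcal U$ and put $\beta=\beta_{u_0,2}$. By (6), $w(\beta\xi)=(\frac12+o(1))w(\xi)$ as $\xi\to0$. Hence every $u\in\mathcal U$ satisfies
$$
u(\beta\xi)=\lim_{c\to\infty}c\,w(\beta\beta_{u,c}\xi)=\tfrac12u(\xi),
$$
and so $u(\xi)=\lim_k2^kw(\beta^k\xi)$ by (6) with $c=1$. Therefore $\mathcal U=\{u\}$, and $(1-u_t/t)^{\lfloor t\rfloor}\to e^{-u}$.

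We now have $u(\xi)=c\,u(\beta_{u,c}\xi)$ for all $c>1$, which is strict stability. So $u(\xi)=u(1)\xi^\alpha$ for $\xi>0$, with $u(1)\ne0$. The equation $G(u)=w$ determines $G$ on a ray in the closed right half-plane. This determines the law of $\Lambda$: by analytic continuation if the ray is interior, and by the uniqueness theorem for characteristic functions otherwise. Finally, $\E e^{i\xi Z}=\E e^{-\Lambda u(\xi)}=\E e^{-u(\Lambda^{1/\alpha}\xi)}$. \eop

\section{An inverse theorem for the rate of convergence}

For a nondegenerate d.f. $H$ put
$$
\Delta(t)=\inf_{a\in\R,\,b>0}\ \sup_x\big|\P\big(M(t)\le a+bx\big)-H(x)\big|.
$$
For $F\in DA(H_\tau)$ the corresponding error of a Poisson sample with mean size $t$ is
$$
\Delta_0(t)=\inf_{a\in\R,\,b>0}\ \sup_x\big|\exp\{-t\Fb(a+bx)\}-H_\tau(x)\big|.
$$
Since $0\le e^{-np}-(1-p)^n\le1/n$ for $0\le p\le 1$, all the upper bounds for $\Delta_0$ below also hold for samples of non-random size.

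\smallskip

{\sc Theorem 3.} {\it Assume {\rm(L)}, and let $F$ be arbitrary. Let $\delta:[1,\infty)\to(0,1)$ be continuous, decrease to zero and vary regularly with index $-s\le0$. Suppose that $\Delta(t)=O(\delta(t))$ for some nondegenerate $H$, and that one of the following conditions holds.

{\rm(a)} $\sup_t\E(N(t)/t)^m<\infty$ for some real $m>1$. In this case put
$$
\rho(t)=\delta(t)^{1/m},\qquad r=\frac{s(m-1)}{m+s}.
$$

{\rm(b)} $\sup_t\E\exp\{\kappa N(t)/t\}<\infty$ for some $\kappa>0$. In this case put
$$
\rho(t)=\big(\log\delta(t)\big)^{-2},\qquad r=s.
$$
Then $F\in DA(H_\tau)$ for some $\tau$. If $r<1$, then
$$
\Delta_0\Big(\frac t{\rho(t)}\Big)=O\Big(\frac{\delta(t)}{\rho(t)}\Big).\eqno(7)
$$
If $r>1$, then $\Delta_0(t)=O(1/t)$.}

\smallskip

Each of (a) and (b) implies (U). So Theorem 1 applies, and after an affine change of the argument
$$
H(x)=\E H_\tau^\Lambda(x),\qquad\Lambda>0,\quad\E\Lambda=1.\eqno(8)
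$$
The proof of (7) compares a function that depends only on $F$ with a smooth function that depends only on the sample size and on $H$. Put
$$
Q(v)=\inf\{x:\Fb(x)\le v\},\qquad q(z)=\frac{z^{-\tau}-1}\tau,
$$
with $q(z)=-\log z$ for $\tau=0$. Then $H_\tau(q(z))=e^{-z}$ and
$$
q(y)-q(z)=z^{-\tau}q(y/z).\eqno(9)
$$
Let $G(z)=1-\E e^{-z\Lambda}$ and $\theta_t=G^{-1}\circ G_t$. For $\lambda\in[\frac14,1]$ define
$$
R_\lambda(v)=\frac{Q(\lambda v)-Q(v)}{Q(v/2)-Q(v)}-\frac{q(\lambda)}{q(1/2)},\qquad
Y_{t,\lambda}(z)=\frac{q\big(\theta_t(\lambda z)/\theta_t(z)\big)}{q\big(\theta_t(z/2)/\theta_t(z)\big)}-\frac{q(\lambda)}{q(1/2)}.
$$
All the estimates in this section are uniform in $\lambda\in[\frac14,1]$.

\smallskip

{\sc Lemma 2.} {\it Assume {\rm(U)}, and let $H$ have the form $(8)$. There are $z_0>0$ and $C_0$ with the following properties. The functions $Y_{t,\lambda}$ are uniformly bounded on $(0,z_0]$. If $\varepsilon>\Delta(t)$ and $C_0\varepsilon\le z\le z_0$, then $R_\lambda(z/t)$ is well defined and}
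$$
|R_\lambda(z/t)-Y_{t,\lambda}(z)|\le C_0\,\varepsilon/z.\eqno(10)
$$

{\sc Proof.} By (1) and the equality $G'(0+)=1$, there is $z_0<\frac14$ such that $G'\ge\frac12$ on $(0,2z_0]$ and $|\theta_t(z)/z-1|\le\frac1{10}$ on $(0,z_0]$ for all $t$. Choose $a,b$ for which the supremum in the definition of $\Delta(t)$ is at most $\varepsilon$. Let $10\varepsilon\le z\le z_0$ and $x=(Q(z/t)-a)/b$. By the definition of $Q$,
$$
\P\big(M(t)>Q(z/t)\big)\le G_t(z)\le\P\big(M(t)\ge Q(z/t)\big).
$$
As $H$ is continuous, $|\Hb(x)-G_t(z)|\le\varepsilon$. In particular $0<H(x)<1$. So $x=q(\zeta(z))$ for some $\zeta(z)>0$, and $\Hb(x)=G(\zeta(z))$. Since $G_t(z)=G(\theta_t(z))$, we get
$$
|\zeta(z)-\theta_t(z)|\le2\varepsilon.
$$
Apply this at the points $z$, $z/2$ and $\lambda z$. By (9), $R_\lambda(z/t)$ is given by the formula for $Y_{t,\lambda}(z)$ with $\zeta$ in place of $\theta_t$. If $C_0$ is large, then in both formulas the argument of $q$ lies in $[\frac18,2]$ in the numerator and in $[\frac13,\frac23]$ in the denominator. The corresponding arguments differ by $O(\varepsilon/z)$. It remains to note that $q(y_1)/q(y_2)$ is bounded and Lipschitz on this rectangle. \eop

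\smallskip

{\sc Lemma 3.} {\it Let $\eta>0$ be nonincreasing on $[1,\infty)$ and tend to zero, and let $\eta(T')\le C(T/T')\eta(T)$ for $1\le T'\le T$. If $R_\lambda(v)=O(\eta(1/v))$ as $v\to0$, then $\Delta_0(T)=O(\eta(T))$.}

\smallskip

{\sc Proof.} Write $\eta=\eta(T)$ and note that $1/T=O(\eta)$. Cover the range
$$
\eta\le z\le\log(1/\eta)\eqno(11)
$$
by the intervals $[z_j/2,z_j]$, $z_j=2^{-j}$, $j\in\mathbb Z$, that meet it. Then $z_j/T\to0$ uniformly, and $R_\lambda(z_j/T)=O(\eta\max\{1,z_j\})$. Put
$$
d_j=Q(z_{j+1}/T)-Q(z_j/T),\qquad W(z)=z+|\log z|\ge1.
$$
For every fixed $p$ we have $\eta W^p\to0$ uniformly on these intervals.

Since $q(1/4)/q(1/2)=1+2^\tau$, the choice $\lambda=\frac14$ gives $d_{j+1}/d_j=2^\tau(1+O(\eta\max\{1,z_j\}))$. Multiplying these relations, we find $d_j=d_0z_j^{-\tau}(1+O(\eta W(z_j)))$. With $b=d_0/q(1/2)$ it follows from (9) that
$$
\frac{Q(z/T)-Q(z_j/T)}b=q(z)-q(z_j)+O\big(\eta z_j^{-\tau}W(z_j)\big),\qquad z_j/2\le z\le z_j.
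$$
Choose $a$ so that $(Q(z/T)-a)/b=q(z)$ at $z=1$ if $\tau\ge0$, and at the smallest of the points $z_j$ if $\tau<0$. Sum the errors from this point to $z$. For $\tau\ge0$ the sum is $O(\eta z^{-\tau}W^2(z))$ if $z\le1$ and $O(\eta z)$ if $z\ge1$. For $\tau<0$ it is $O(\eta z^{-\tau}W(z))$. In all cases it is $O(\eta z^{-\tau}W^p(z))$ with $p=2+|\tau|$. By (9), therefore,
$$
\frac{Q(z/T)-a}b=q(\zeta),\qquad\zeta=z\big(1+O(\eta W^p(z))\big).
$$
Consequently, uniformly in the range (11),
$$
H_\tau\Big(\frac{Q(z/T)-a}b\Big)=e^{-z}+O\big(\eta zW^p(z)e^{-z/2}\big)=e^{-z}+O(\eta).
$$
Now let $y\in\R$ and $z'=T\Fb(y)$. Then $Q(z/T)\le y$ for $z\ge z'$, and $Q(z/T)>y$ for $z<z'$. If $z'$ is interior to the range (11), let $z$ tend to $z'$ from both sides. Otherwise take for $z$ the nearest endpoint of the range, where $e^{-z}$ is within $\eta$ of $0$ or $1$. In both cases we obtain $H_\tau((y-a)/b)=e^{-z'}+O(\eta)$. \eop

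\smallskip

{\sc Lemma 4.} {\it Let $f$ be analytic in the disc $|z|<z_0$, and let $|f|\le B$ there. Suppose that $|f|\le\mu$ on $[\varrho,z_0)$, where $0<\mu\le B$ and $0<\varrho\le z_0/4$. Then}
$$
|f(z)|\le\mu\,(B/\mu)^{2\sqrt{\varrho/z_0}},\qquad0\le z\le\varrho.
$$

{\sc Proof.} Consider $f(\varrho+z_0w^2/2)$ in the half-disc $|w|<1$, ${\rm Im}\,w>0$. Its modulus is at most $\mu$ on the diameter and at most $B$ on the semicircle. A point $z\in[0,\varrho)$ corresponds to $w=iy$ with $y\le\sqrt{2\varrho/z_0}$. The harmonic measure of the semicircle at $iy$ equals $\frac4\pi\arctan y\le2\sqrt{\varrho/z_0}$. The assertion is now the two-constants theorem \cite[Section 4.3]{Ransford}. \eop

\smallskip

{\sc Proof of Theorem 3.} The function $t/\rho(t)$ is continuous, strictly increasing and regularly varying. Its index is $1+s/m$ in case (a) and $1$ in case (b). Hence the equation
$$
\eta\big(t/\rho(t)\big)=\delta(t)/\rho(t)
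$$
defines, for large arguments, a function $\eta$ which decreases to zero and varies regularly with index $-r$. Extend it to $[1,\infty)$ by a constant. If $r<1$, fix $r'\in(r,1)$. Potter's bounds then give
$$
\eta(T')\le C\,(T/T')^{r'}\eta(T),\qquad1\le T'\le T.\eqno(12)
$$
By Lemma 3, relation (7) will follow once we prove that
$$
R_\lambda(v)=O(\eta(1/v)).\eqno(13)
$$

Lemma 2 with $z\in[z_0/2,z_0]$ shows that $R_\lambda$ is defined and uniformly bounded on some interval $(0,v_*]$. With every large $T$ we associate a point $t\in\mathcal T$ such that $t/\rho(t)\sim T$, and we put $\varrho=t/T$. Then
$$
\varrho\sim\rho(t)\to0,\qquad\delta(t)/\varrho\sim\eta(T)\to0.\eqno(14)
$$
We use (10) with $\varepsilon$ equal to a fixed multiple of $\delta(t)$.

{\it Case {\rm(b)}, $r<1$.} Since $|1-z/t|^{N(t)}\le e^{|z|N(t)/t}$, the functions $G_t$ are analytic and uniformly bounded for $|z|<\kappa$. By Fatou's lemma the same is true of $G$. All of them vanish at zero and have derivative one there. Thus $\theta_t(z)/z$ is analytic and uniformly close to one in a small disc that does not depend on $t$. After decreasing $z_0$, the functions $Y_{t,\lambda}$ are analytic and uniformly bounded for $|z|<z_0$, and $Y_{t,\lambda}(0)=0$. By the Schwarz lemma, $f(z)=Y_{t,\lambda}(z)/z$ is analytic there and is bounded by a constant $B$.

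Define the finite nondecreasing function
$$
A(T)=1+\sup\Big\{\frac{|R_\lambda(v)|}{\eta(1/v)}:\ \frac1T\le v\le v_*,\ \frac14\le\lambda\le1\Big\}.
$$
For large $T$ and $\varrho\le z<z_0$, relations (10), (12) and (14) give
$$
|Y_{t,\lambda}(z)|\le A(T)\,\eta(t/z)+C\delta(t)/z\le C_1A(T)\,\eta(T)\,z/\varrho .
$$
So $|f|\le\mu=C_1A(T)\eta(T)/\varrho$ on $[\varrho,z_0)$. For large $T$ we have $\mu\ge\delta(t)$, while $\sqrt\varrho\sim1/|\log\delta(t)|$. Hence the factor $(B/\mu)^{2\sqrt{\varrho/z_0}}$ is bounded, and Lemma 4 yields $|f|\le C_2\mu$ on $[0,\varrho]$. (If $\mu>B$, this is trivial.)

Let $K>1$ and apply (10) at $z=\varrho/K$. By (14) this is allowed for all $T$ beyond some $T_0=T_0(K)$. Using (12) again, we obtain
$$
\Big|R_\lambda\Big(\frac1{KT}\Big)\Big|\le C_3\Big(\frac{A(T)}K+K\Big)\eta(T)\le C_4\big(K^{r'-1}A(T)+K^2\big)\,\eta(KT),
$$
where $C_4$ depends neither on $K$ nor on $T$. Fix $K$ so that $C_4K^{r'-1}\le\frac12$. The last inequality holds for every $T\ge T_0$, and $A$ is monotone. Hence
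$$
A(KT)\le\max\big\{A(KT_0),\ 1+\tfrac12A(KT)+C_4K^2\big\},\qquad T\ge T_0.
$$
So $A$ is bounded, which is (13).

{\it Case {\rm(a)}, $r<1$.} Let $k\ge1$ be the integer with $k<m\le k+1$. By the Bonferroni inequalities, for $0\le p\le 1$,
$$
\Big|(1-p)^n-\sum_{j=0}^k\binom nj(-p)^j\Big|\le\min\big\{(np)^{k+1},2(np)^k\big\}\le2(np)^m.
$$
Thus $G_t(z)=P_t(z)+O(z^m)$ on $[0,1]$, uniformly in $t$. Here $P_t(z)=z+\cdots$ is a polynomial of degree at most $k$ with uniformly bounded coefficients. Likewise $G(z)=P(z)+O(z^m)$, since $\E\Lambda^m<\infty$. It follows that $\theta_t=P^{-1}\circ P_t+O(z^m)$ near zero.

Replacing $\theta_t$ by $P^{-1}\circ P_t$ changes $Y_{t,\lambda}(z)$ by $O(z^{m-1})$. As in case (b), the resulting function is analytic and uniformly bounded in a fixed disc and vanishes at zero. Since $k\ge m-1$, we conclude that
$$
Y_{t,\lambda}(z)=\sum_{j=1}^{k-1}c_j(t,\lambda)z^j+O(z^{m-1})
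$$
for small $z>0$, uniformly in $t$. In the present case $\varrho^{m-1}\sim\eta(T)$. So (10) and (14) give
$$
R_\lambda(v)=\sum_{j=1}^{k-1}c_j(t,\lambda)(tv)^j+O(\eta(T)),\qquad 2^{-k}/T\le v\le1/T.\eqno(15)
$$
For $v_0\in[v_*/2,v_*]$ put $x_i=R_\lambda(2^{-i}v_0)$ and $\eta_i=\eta(2^i/v_0)$, $i\ge0$. Let $\mathcal S$ be the shift, $(\mathcal Sx)_i=x_{i+1}$. The operator $\mathcal S-2^{-j}$ annihilates the sequence $2^{-ij}$. Therefore (15) with $T=2^i/v_0$ implies
$$
\Big(\prod_{j=1}^{k-1}(\mathcal S-2^{-j})\,x\Big)_i=O(\eta_i),\eqno(16)
$$
uniformly in $v_0$. For bounded $i$ this holds because $R_\lambda$ is bounded.

If $y_0=O(1)$ and $y_{i+1}-2^{-j}y_i=O(\eta_i)$ with $j\ge1$, then
$$
y_i=O\Big(2^{-ij}+\sum_{l<i}2^{-(i-l)j}\eta_l\Big),\eqno(17)
$$
and this is $O(\eta_i)$ by (12). Removing the factors in (16) one at a time, we get $x_i=O(\eta_i)$, which is (13).

{\it The case $r>1$.} Condition (b) with $s>1$ implies condition (a) with $m$ so large that $r>1$. So we may assume (a). Then $m-1>r>1$ and $k\ge2$. The derivation of (16) did not use (12). Hence (16) holds, and $\eta_i$ can be replaced in it by $2^{-ir''}$, where $1<r''<\min\{r,2\}$. By (17), removing the factors with $j\ge2$ preserves this bound. Removing the factor with $j=1$ then gives $x_i=O(2^{-i})$. Thus $R_\lambda(v)=O(v)$, and Lemma 3 applies with the function $1/T$. \eop

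\smallskip

Powers of $t$ and of $\log t$ in the role of $\delta$ give the following statement.

\smallskip

{\sc Corollary 1.} {\it Assume {\rm(L)}, and let $H$ be nondegenerate.

{\rm(i)} Under {\rm(a)}, if $\Delta(t)=O(t^{-s})$ and $0<r=s(m-1)/(m+s)<1$, then $\Delta_0(t)=O(t^{-r})$.

{\rm(ii)} Under {\rm(b)}, if $\Delta(t)=O(t^{-s}(\log t)^\beta)$ with $0<s<1$ and $\beta\in\R$, then
$$
\Delta_0(t)=O\big(t^{-s}(\log t)^{\beta+2+2s}\big).
$$

{\rm(iii)} If {\rm(a)} holds for every $m$ and $\Delta(t)=O(t^{-s})$ with $s>0$, then $\Delta_0(t)=O(t^{-r})$ for every $r<\min\{s,1\}$.}

\smallskip

{\sc Example 1.} Let $F$ be normal. Hall \cite{Hall} proved that no linear normalization brings $F^n$ uniformly closer to $H_0$ than $c/\log n$. The same lower bound then holds for $\Delta_0(n)$ with large $n$ and a smaller $c$. Theorem 3 extends this barrier to random sizes satisfying (L), for every nondegenerate limit law $H$. Under (a), the relation $\Delta(t)=O((\log t)^{-\beta})$ is impossible for $\beta>m/(m-1)$. Under (b), the relation $\Delta(t)=O((\log t)^{-1}(\log\log t)^{-\beta})$ is impossible for $\beta>2$.

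\section{Max-compound Cox processes attaining the bounds}

The leading processes below are written in an auxiliary time $u\ge0$. Their means are continuous and increase strictly from $0$ to $\infty$, and we always put $t=\E\Lambda(u)$.

Let $\Lambda^0(u)$ be a subordinator with $\E e^{-v\Lambda^0(u)}=e^{-u\Phi(v)}$. Define a d.f. $F=F_\Phi$ by
$$
\Phi\big(\Fb(x)\big)=\min\{e^{-x},\Phi(1)\},\qquad\text{so that}\quad Q(v)=-\log\Phi(v).
$$
The max-compound Cox process $M^0$ led by $\Lambda^0$ satisfies
$$
\sup_x\big|\P\big(M^0(u)\le\log u+x\big)-H_0(x)\big|\le e^{-u\Phi(1)},\eqno(18)
$$
because the probability equals $\exp\{-\min(e^{-x},u\Phi(1))\}$.

We also need a lower bound for $\Delta_0$. For a Poisson sample and $\Lambda=1$ we have $\theta_t(z)=z$ and $Y_{t,\lambda}=0$. So Lemma 2 gives
$$
\Delta_0(t)\ge c\min\big\{1,|R_{1/4}(z_0/t)|\big\}.\eqno(19)
$$

{\sc Theorem 4.} {\it For every $r\in(0,1)$ there is $F\in DA(H_0)$ with $\Delta_0(t)\asymp t^{-r}$ and with the following properties.

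{\rm(i)} For every $m>1+r$ there is a Cox process satisfying {\rm(L)} and condition {\rm(a)} of Theorem $3$ such that, with $H=H_0$,
$$
\Delta(t)=O(t^{-s}),\qquad s=\frac{mr}{m-1-r}.
$$

{\rm(ii)} There is a Cox process satisfying {\rm(L)} and condition {\rm(b)} of Theorem $3$ such that, with $H(x)=(1+e^{-x})^{-3}$,
$$
\Delta(t)=O\big(t^{-r}(\log t)^{-2-2r}\big).
$$
With these rates in the role of $\delta$, the two sides of $(7)$ have the same order.}

\smallskip

Part (ii) requires an approximation of powers by polynomials, which we construct from the Jackson kernel.

\smallskip

{\sc Lemma 5.} {\it For $0<\gamma<1$ and an integer $k\ge1$ there is a polynomial $p_{\gamma,k}$ of degree less than $3k$ such that}
$$
0\le x^{-\gamma}-p_{\gamma,k}(x)\le x^{-\gamma}\min\{1,(k^2x)^{-3}\},\qquad0<x\le1.
$$

{\sc Proof.} Define the polynomial $J$ of degree $3(k-1)$ by
$$
J(\sin^2\vartheta)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^6 .
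$$
Then $0\le J(x)\le\min\{1,(k^2x)^{-3}\}$ on $(0,1]$. Since $J(0)=1$ and all the zeros of $J$ lie in $(0,1]$, we have $J(-y)\ge1$ for $y\ge0$. Put
$$
p_{\gamma,k}(x)=\frac{\sin\pi\gamma}\pi\int_0^\infty\Big(1-\frac{J(x)}{J(-y)}\Big)\frac{y^{-\gamma}\,dy}{x+y},\qquad 0<x\le 1.
$$
The integrand is a polynomial in $x$ of degree less than $3k$, and hence so is the integral. Without the term containing $J$, the right-hand side equals $x^{-\gamma}$. So $0\le x^{-\gamma}-p_{\gamma,k}(x)\le x^{-\gamma}J(x)$. \eop

\smallskip

{\sc Proof of Theorem 4.} Let $\Phi(v)=v/(1+v^r)$. The Stieltjes inversion formula gives
$$
\frac{\Phi(v)}v=\int_0^\infty e^{-vy}\,\bar\nu(y)\,dy,\qquad
\bar\nu(y)=\frac{\sin\pi r}\pi\int_0^\infty\frac{e^{-xy}x^r\,dx}{1+2x^r\cos\pi r+x^{2r}}.
$$
Thus $\Phi$ is the Laplace exponent of a subordinator $\Lambda^0$ without drift whose L\'evy measure has the tail $\bar\nu$. Moreover, $\int_0^\infty\bar\nu(y)\,dy=1$ and $\bar\nu(y)\le Cy^{-1-r}$.

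Take $F=F_\Phi$. Then $Q(v)=-\log v+\log(1+v^r)$. So $F\in DA(H_0)$, and
$$
R_\lambda(v)=O(v^r),\qquad R_{1/4}(v)\sim\frac{(1-2^{-r})^2}{\log2}\,v^r .
$$
By Lemma 3 and (19), $\Delta_0(t)\asymp t^{-r}$.

(i) Put $K(u)=u^{(m-1)/(m-1-r)}$. Let $\Lambda(u)$ be the sum of $\min\{y,K(u)\}$ over the jumps $y$ of $\Lambda^0$ up to time $u$. This process is nondecreasing and right-continuous, and
$$
t=\E\Lambda(u)=u\int_0^{K(u)}\bar\nu(y)\,dy\sim u,\qquad
\P\big(\Lambda(u)\ne\Lambda^0(u)\big)\le u\bar\nu(K(u))\le Cu^{-s}.
$$
Together with (18) this gives $\Delta(t)=O(t^{-s})$. By the law of large numbers $\Lambda(u)/u\to1$ in probability, so (L) holds. Rosenthal's inequality for Poisson sums of nonnegative terms yields
$$
\E\Lambda^m(u)\le C\Big(u^m+u\int_0^{K(u)}y^{m-1}\bar\nu(y)\,dy\Big)\le C\big(u^m+uK(u)^{m-1-r}\big)=2Cu^m.
$$
Since $\E N_1(x)^m\le C(x+x^m)$, condition (a) follows.

(ii) Put $\varphi(z)=(1+z)^{-3}$, so that $H(x)=\varphi(e^{-x})$. We first construct the law of $\Lambda(u)/u$ for large $u$ through its Laplace transform $\varphi_u$.

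For $e^{-x}\le u/2$ put $z=u\Fb(\log u+x)\in(0,u]$. The d.f. of the maximum at the point $\log u+x$ is $\varphi_u(z)$, while $e^{-x}=z/(1+(z/u)^r)$. Taylor's formula in the variable $(z/u)^r\le1$ gives, uniformly in $z\le u$,
$$
H(x)=\varphi(z)+3u^{-r}z^{1+r}(1+z)^{-4}+O(u^{-2r}).\eqno(20)
$$
In terms of $w=2/(2+z)$ we have
$$
\varphi(z)=\sum_{j\ge3}\beta_jw^j,\qquad\beta_j=\binom{j-1}22^{-j}\ge2^{-j},
$$
$$
3z^{1+r}(1+z)^{-4}=f(w):=3\cdot2^{1+r}w^{3-r}(1-w)^{1+r}(2-w)^{-4}.
$$
Let $h_k$ be the Taylor polynomial of degree $k$ of $(2-w)^{-4}$ at zero, and put
$$
f_k(w)=3\cdot2^{1+r}\,w^3p_{r,k}(w)\,(1-w)^2p_{1-r,k}(1-w)\,h_k(w).
$$
By Lemma 5,
$$
\sup_{[0,1]}|f-f_k|\le C\big(k^{-2(3-r)}+k^{-2(1+r)}+k^32^{-k}\big)=O(k^{-2-2r}).\eqno(21)
$$
The polynomials $f_k$ have degree at most $12k$ and are uniformly bounded on $[0,1]$. By the Bernstein--Walsh inequality and Cauchy's estimates, the moduli of the coefficients of $f_k$ have sum at most $B^k$ for some constant $B>1$.

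Fix $\sigma_0>0$ with $\sigma_0\log(2^{12}B)\le r/2$. Put $\sigma=\sigma_0\log u$, $k=\lfloor\sigma\rfloor$ and $n=12(k+1)$, and write
$$
u^{-r}\big[(k+1-\sigma)f_k(w)+(\sigma-k)f_{k+1}(w)\big]=\sum_{j=3}^nc_j(u)w^j,
$$
with $c_j(u)=0$ for the other $j$. The functions $c_j$ are continuous and piecewise smooth. The double zero at $w=1$ gives $\sum_jc_j=\sum_jjc_j=0$. By the choice of $\sigma_0$, for $u$ beyond some $u_0$,
$$
\sum_j\big(|c_j(u)|+u|c_j'(u)|\big)\le Cu^{-r}B^{k+1}\le2^{-n-1}.\eqno(22)
$$
Hence the numbers $\pi_j(u)=\beta_j+c_j(u)$, $j\ge3$, form a probability distribution, and $\beta_j/2\le\pi_j\le2\beta_j$. Put $\pi_j=0$ for $j<3$.

Let $\Xi_u$ be distributed as the mixture, with the weights $\pi_j(u)$, of the gamma laws with shape $j$ and rate $2$. Its Laplace transform is $\varphi_u(z)=\sum_j\pi_j(u)w^j$, and $\E\Xi_u=3$. By (20) and (21),
$$
|\varphi_u(z)-H(x)|=O\big(u^{-r}(\log u)^{-2-2r}\big)\eqno(23)
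$$
uniformly for $e^{-x}\le u/2$. For the remaining $x$ the d.f. of the maximum equals $\varphi_u(u)\le2\varphi(u)$, and $H(x)\le\varphi(u/2)$. Both are $O(u^{-3})$.

It remains to realize the laws of $u\Xi_u$ by one nondecreasing process. Fix $y>0$ and put $v=2y/u$. Then $\P(u\Xi_u>y)=\sum_j\pi_j(u)\sum_{i<j}e^{-v}v^i/i!$, and therefore
$$
u\,\frac{\partial}{\partial u}\P(u\Xi_u>y)=\sum_{i\ge0}\Big[i\,\pi_i(u)+u\sum_{j>i}c_j'(u)\Big]\frac{e^{-v}v^i}{i!}.
$$
The second term in the brackets vanishes for $i<3$ and for $i\ge n$. For $3\le i<n$ its modulus is at most $2^{-n-1}\le\pi_i$, by (22). So the laws of $u\Xi_u$ increase stochastically for $u\ge u_0$. For these $u$, let $\Lambda(u)$ be the quantile function of $u\Xi_u$ evaluated at one and the same uniform random variable. For $u<u_0$ put $\Lambda(u)=u\Lambda(u_0)/u_0$.

This process is continuous and nondecreasing, and $t=\E\Lambda(u)=3u$. The density of $\Lambda(u)/u$ is at most twice the gamma density with shape $3$ and rate $1$. This implies (L). It also implies (b) with $\kappa=1$, because for $t\ge1$
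$$
\E e^{N(t)/t}=\E\exp\{\Lambda(u)(e^{1/t}-1)\}\le\E\exp\{2\Lambda(u)/(3u)\}.
$$
The bound for $\Delta(t)$ is (23).

Finally, in both cases the rate obtained satisfies $\delta(t)/\rho(t)\asymp(t/\rho(t))^{-r}$. Since $\Delta_0(T)\asymp T^{-r}$, the two sides of (7) have the same order. \eop

\smallskip

{\sc Remark 1.} The bound $O(1/t)$ in Theorem 3 cannot be improved either. Let $\Lambda^0$ be a standard Poisson process, so that $\Phi(v)=1-e^{-v}$, and let $F=F_\Phi$. Conditions (L) and (b) hold, and $\Delta(t)$ decreases exponentially by (18). But $Q(v)=-\log v+v/2+O(v^2)$, so $\Delta_0(t)\ge c/t$ by (19).

\smallskip

The last example shows that (U) cannot be omitted from Theorem 1, even though the standing assumption $\E N(t)=t$ keeps $N(t)/t$ bounded in $L^1$.

\smallskip

{\sc Example 2.} For $k\ge0$ put $\ell_k=4^{k^2}$ and $\mu_k=2^k/\ell_k$. Let $\Pi_k$ be independent Poisson processes with the intensities $\mu_k$, and let
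$$
\Lambda^0(u)=\sum_k\ell_k\Pi_k(u),\qquad\Phi(v)=\sum_k\mu_k(1-e^{-\ell_kv}),\qquad F=F_\Phi .
$$
Splitting the series for $\Phi$ at the index $k$, we find $\Phi(z/\ell_k)/\mu_k\to z+1-e^{-z}$. That is,
$$
Q(z/\ell_k)+\log\mu_k\to-\log(z+1-e^{-z}),\qquad z>0.
$$
If $F$ belonged to some $DA(H_\tau)$, this limit would be an affine function of $q(z)$. It is unbounded at both ends, which forces $\tau=0$. But $z+1-e^{-z}$ is not a multiple of a power of $z$. So $F$ lies in no domain of max-attraction.

Now put $w_0=1$ and $w_k(u)=\min\{1,(k\mu_ku-1)_+\}$ for $k\ge1$, and consider the leading process
$$
\Lambda(u)=\sum_kw_k(u)\,\ell_k\Pi_k(u).
$$
Let $K=K(u)$ be the first index with $w_K(u)<1$. Then $K\to\infty$ and $K\mu_Ku<2$. Since $(k+1)\mu_{k+1}\le k\mu_k/16$ for $k\ge1$, we have $w_k(u)=0$ for $k>K$. Hence
$$
t=\E\Lambda(u)\le2^{K+1}u,\qquad\P\big(\Lambda(u)\ne\Lambda^0(u)\big)\le u\sum_{k\ge K}\mu_k\le\frac4K\to0.
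$$
By (18), the max-compound Cox process led by $\Lambda(u)$ and centered by $\log u$ converges in law to $H_0$.

For large $u$ we also have $(K-1)\mu_{K-1}u\ge2$, which implies $\mu_{K-2}u\to\infty$. Therefore
$$
\Lambda(u)\ge\ell_{K-2}\Pi_{K-2}(u)=2^{K-2}u\,(1+o_{\P}(1)),
$$
and $\P(N(t)\ge t/9)\to1$. Thus (L) and (2) hold, while the conclusion of Theorem 1 fails.

\begin{thebibliography}{99}
\small

\bibitem{BN} O. Barndorff-Nielsen. On the limit distribution of the maximum of a random number of independent random variables. {\it Acta Math. Acad. Sci. Hungar.} 15 (1964), 399--403.

\bibitem{Berman} S. M. Berman. Limiting distribution of the maximum term in sequences of dependent random variables. {\it Ann. Math. Statist.} 33 (1962), 894--908.

\bibitem{Buhai} I. S. Buhai. The geometry of heterogeneous extremes: optimal transport and entropic design. arXiv:2603.21407.

\bibitem{ER} C. Elbers, G. Ridder. True and spurious duration dependence: the identifiability of the proportional hazard model. {\it Rev. Econom. Stud.} 49 (1982), 403--409.

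\bibitem{Galambos} J. Galambos. {\it The Asymptotic Theory of Extreme Order Statistics}, 2nd ed. Krieger, Malabar, 1987.

\bibitem{GF} B. V. Gnedenko, H. Fahim. On a transfer theorem. {\it Dokl. Akad. Nauk SSSR} 187 (1969), 15--17.

\bibitem{dHR} L. de Haan, S. Resnick. Second-order regular variation and rates of convergence in extreme-value theory. {\it Ann. Probab.} 24 (1996), 97--124.

\bibitem{Hall} P. Hall. On the rate of convergence of normal extremes. {\it J. Appl. Probab.} 16 (1979), 433--439.

\bibitem{Ishwaran} H. Ishwaran. Identifiability and rates of estimation for scale parameters in location mixture models. {\it Ann. Statist.} 24 (1996), 1560--1571.

\bibitem{KSG12} V. Yu. Korolev, I. A. Sokolov, A. K. Gorshenin. Max-compound Cox processes. I, II. {\it J. Math. Sci.}

\bibitem{KSG3} V. Yu. Korolev, I. A. Sokolov, A. K. Gorshenin. Max-compound Cox processes. III. arXiv:1912.02237.

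\bibitem{KZ} V. Yu. Korolev, A. I. Zeifman. On convergence of the distributions of random sequences with independent random indexes to variance-mean mixtures. arXiv:1410.1022.

\bibitem{Pickands} J. Pickands. Statistical inference using extreme order statistics. {\it Ann. Statist.} 3 (1975), 119--131.

\bibitem{Ransford} T. Ransford. {\it Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Sarantsev} A. Sarantsev. Random stability of random variables. arXiv:2603.28093.

\bibitem{SS} S. Satheesh, E. Sandhya. Infinite divisibility and max-infinite divisibility with random sample size. arXiv:math/0305045.

\bibitem{Smith} R. L. Smith. Uniform rates of convergence in extreme-value theory. {\it Adv. Appl. Probab.} 14 (1982), 600--622.

\bibitem{Szasz} D. Sz\'asz. Limit theorems for the distributions of the sums of a random number of random variables. {\it Ann. Math. Statist.} 43 (1972), 1902--1913.

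\bibitem{SF} D. Sz\'asz, B. Freyer. A problem of the theory of summation with a random index (in Russian). {\it Litovsk. Mat. Sb.} 11 (1971), no. 1.

\end{thebibliography}

\end{document}
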